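# Tight Round Complexity of Distributional Lifting for Near-Product Boltzmann References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric distributional lifting minimizes a discrete function by fitting a parameterized distribution to a Boltzmann reference, one batch of samples at a time. We determine how many batches are needed when product distributions fit the reference well. Let $f:\{0,1\}^n\to[0,M]$ be accessible only through its values, and suppose that at every temperature its Boltzmann distribution is within Kullback–Leibler divergence $\Delta$ of a product distribution. We prove that finding a solution within $1$ of the optimum takes
$$\Theta\Big(\sqrt{n\Delta\log M/\log_nK}\Big)$$
rounds of $K$ evaluations in the worst case. This holds when $K$ and $M$ exceed a fixed polynomial in $n$ and $(\log K)^2(\log M)/n\le\Delta\le\Delta_0$, for a small constant $\Delta_0$. The lower bound applies to every randomized algorithm, even one given all normalizing constants. The upper bound is attained by a lifting algorithm that rescales its logits before drawing each batch.

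## 1 Introduction

Sampling-based optimization suits parallel hardware because the candidates in a batch can be evaluated simultaneously. The batches themselves are sequential, since each is drawn from a distribution fitted to the earlier ones. The number of rounds therefore limits what additional hardware can achieve.

Wei and Liang [15] recently unified many such methods as *parametric distributional lifting* (PDL). A PDL scheme minimizes a discrepancy between a parameterized distribution and a reference measure that concentrates on good solutions as the temperature falls. When this lifted problem is convex and its optimal value is small, their Corollary 5 bounds the number of iterations that their gradient method, DD-PSG, needs in order to sample a good solution. The stochastic term of the bound decreases as $1/K$ with the batch size $K$. As they note, its constants may be exponential in the dimension.

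This paper asks how far such a guarantee can be improved. We consider the basic convex scheme, which combines product distributions, the reverse Kullback–Leibler (KL) divergence and the Boltzmann reference. A small lifted optimum at one temperature does not make the problem tractable (Proposition 1). We therefore assume that the lifted optimum is at most $\Delta$ at every temperature. If $\Delta=0$, the objective is affine and one batch determines it. For $\Delta>0$ in the range stated in the abstract, Theorem 1 gives the optimal number of rounds up to an absolute constant, jointly in $n$, $\Delta$, $M$ and $K$.

The theorem has three consequences within this range. First, small misspecification already forces many rounds. For polynomial $K$ and $M$ the complexity is $\Theta(\sqrt{n\Delta\log n})$, so a lifted optimum of $n^{-1/2}$ costs more than $n^{1/4}$ rounds. Second, larger batches help little: squaring $K$ changes the complexity by only a constant factor. Third, the $\sqrt n$ steps of classical cooling schedules are unavoidable for constant $\Delta$, but a factor $\sqrt\Delta$ can be saved as the fit improves.

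Section 2 defines the model and states the main theorem, and Section 3 compares it with earlier bounds. Section 4 constructs the hard instances, Section 5 presents the matching algorithm, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** Let $\mathcal X=\{0,1\}^n$ and $\mathrm{clip}(a,l,u)=\min\{\max\{a,l\},u\}$. Logarithms are natural, and we abbreviate $k=\log K/\log n$ and $L=\log M$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $H$ for Shannon entropy, $H_2$ for binary entropy, $\mathrm{TV}$ for total variation distance, and $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{Hel}^2\le2\,\mathrm{TV}$ and $\mathrm{Hel}^2\le\mathrm{KL}$.

## 2 Round Complexity of Distributional Lifting

Given $f:\mathcal X\to[0,M]$, we seek a point $x$ with $f(x)\le\min f+1$. By rescaling, $M$ is the ratio of the range of the objective to the required accuracy. The Boltzmann reference at inverse temperature $\beta\ge0$ and the product-logit family are
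$$\mathbb P_\beta(x)=e^{-\beta f(x)}/Z_\beta,\qquad \pi_\theta(x)\propto e^{\langle\theta,x\rangle}.$$
Following [15], we call $\mathrm{KL}(\mathbb P_\beta\|\pi_\theta)$ the reverse KL divergence. It is convex in $\theta$, and its optimal value is the total correlation of $\mathbb P_\beta$. For a distribution $P$ with marginals $P_i$, this is
$$\mathrm{TC}(P):=\min_{\pi\text{ product}}\mathrm{KL}(P\|\pi)=\sum_{i=1}^nH(P_i)-H(P).$$

**Definition 1 (Near-Product Objectives).** The class $\mathcal F_{\mathrm{KL}}(n,M,\Delta)$ consists of all $f:\mathcal X\to[0,M]$ with $\mathrm{TC}(\mathbb P_\beta)\le\Delta$ for every $\beta\ge0$. The class $\mathcal F_{\mathrm H}(n,M,\Delta)$ is defined in the same way, with $\min_{\pi\text{ product}}\mathrm{Hel}^2(\mathbb P_\beta,\pi)$ in place of $\mathrm{TC}(\mathbb P_\beta)$.

Both KL divergences, the reverse $\chi^2$ divergence and the cross-entropy dominate $\mathrm{Hel}^2$. Hence $\mathcal F_{\mathrm H}$ contains $\mathcal F_{\mathrm{KL}}$ and its analogues for the other three main discrepancies of [15].

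**Definition 2 (Round Complexity).** In each round, a *batch algorithm* chooses at most $K$ points and receives their values under $f$. Its choices may depend on earlier values and on randomness, and its computation is unrestricted. The *round complexity* $T^\star(\mathcal F,K)$ is the least number of rounds in which some batch algorithm, for every $f\in\mathcal F$, outputs $x$ with $f(x)\le\min f+1$ with probability at least $2/3$.

**Theorem 1.** *There are absolute constants $C_0,\Delta_0,n_0>0$ with the following property. Suppose that*
$$n\ge n_0,\qquad K,M\ge n^{C_0},\qquad \frac{(\log K)^2\log M}{n}\le\Delta\le\Delta_0.\tag{1}$$
*Then, for both $\mathcal F=\mathcal F_{\mathrm{KL}}(n,M,\Delta)$ and $\mathcal F=\mathcal F_{\mathrm H}(n,M,\Delta)$,*
$$T^\star(\mathcal F,K)=\Theta\left(\sqrt{\frac{n\,\Delta\,\log M\,\log n}{\log K}}\right).$$

Theorem 1 follows from Theorems 2 and 3 below. The next proposition shows that it needs the assumption along the temperature path, and that it does not extend to all convex schemes.

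**Proposition 1.** *Let $M\ge n^2$. In each of the following settings, some class of objectives $f:\mathcal X\to[0,M]$ requires $\Omega(2^n/K)$ rounds.*

1. *$\mathrm{TC}(\mathbb P_\beta)\le2^{-\Omega(n)}$ for every $\beta\ge1$.*
2. *For a fixed family with $2n-1$ parameters whose probabilities are log-concave in the parameters, the reverse KL lifted optimum is $2^{-\Omega(n)}$ for every $\beta\ge0$.*

## 3 Existing Bounds

Table 1 lists the closest results.

| Result | Bound | Quantity bounded |
|---|---|---|
| [15, Corollary 5] | $O(A_1+A_2/K)$, with instance-dependent $A_1,A_2$ | DD-PSG iterations at one temperature |
| [14, Theorem 4.1] | $O(\sqrt{n\log M}\,\log n)$ | Cooling schedule length, for integer objectives |
| [14, Lemma 4.7] | $\Omega(\sqrt{n/\log K})$ | Length of schedules whose importance weights have relative second moment at most $K$ |
| Theorem 1, under (1) | $\Theta(\sqrt{n\Delta\log M/\log_nK})$ | Rounds of the best batch algorithm |

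*Table 1: Bounds on the number of sequential steps, in our notation.*

### 3.1 Cooling Schedules

Štefankovič, Vempala and Vigoda [14] showed that about $\sqrt n$ temperatures are sufficient, and sometimes necessary, for consecutive Boltzmann distributions to overlap. Kalai and Vempala [7] obtained related results for convex bodies. These lower bounds concern schedules with overlap. Indeed, the hard instance of [14] is $f(x)=\sum_ix_i$, which one batch solves. Our lower bound applies to all algorithms, and our algorithm uses temperatures whose references need not overlap.

The algorithms of [14] also assume a sampler at every temperature. Given such a sampler, partition functions can be estimated in a constant number of rounds [6]. In PDL the sampler must itself be learned, and this accounts for the rounds that we count.

### 3.2 Parallel Lower Bounds

Hiding an instance in layers, so that each round uncovers only one, is a standard technique in parallel optimization [10, 2]. Round lower bounds are also known for evolutionary algorithms with unbiased operators [9], and for sampling with counting or score oracles [1, 8]. We use the same hiding principle. The new requirement is that the Boltzmann distribution remain nearly a product at every temperature, which limits how many layers an instance can contain.

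### 3.3 Sampling and Estimation

Fitting a distribution to a tightening reference by reweighting samples is the idea behind the cross-entropy method [12] and related methods [16]. Our fitting step combines importance resampling [11], whose cost is governed by the KL divergence [4], with the robust estimator of Diakonikolas et al. [5]. Our count of the steps uses the thermodynamic length argument [13, 14]. The main new ingredient of the upper bound is Lemma 3, which controls the error of rescaling logits without any dependence on the dimension.

## 4 Design of the Hard Instances

**Theorem 2.** *Let $n$ be sufficiently large, $K\ge n^2$, $M\ge n^5$ and $(\log K)^2L/n\le\Delta\le1$. There is a distribution over objectives in $\mathcal F_{\mathrm{KL}}(n,M,\Delta)$ on which every batch algorithm with at most $c\sqrt{n\Delta L/k}$ rounds succeeds with probability at most $n/K$. Each objective has a unique minimizer, and any two differ only by a permutation of the coordinates.*

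In particular, $Z_\beta$ is the same for all these objectives, so revealing it does not help. The bound thus covers DD-PSG with exact or self-normalized weights and any temperature schedule. It also covers any parameterization, provided the instance enters only through function values.

We split the variables as $x=(z,y)$. The variables $z$ form a *thermometer*: a typical sample of $z$ reveals the temperature at which it was drawn. The variables $y$ form a *lock*, in which hidden blocks switch on one after another as the thermometer cools. Fluctuations of the thermometer create dependence between $z$ and $y$, so the lock must move slowly.

For a large absolute constant $C_{\mathrm{lock}}$, set
$$G=\lfloor L/2\rfloor,\quad m=\Big\lfloor\frac n{2G}\Big\rfloor,\quad b=\lceil4k\rceil,\quad r=\Big\lceil\sqrt{C_{\mathrm{lock}}b/\Delta}\Big\rceil,\quad J=\Big\lfloor\frac{(G-3)\sqrt m}{r}\Big\rfloor.$$
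The assumptions of Theorem 2, in force throughout this section, give $m\ge n/(2L)\ge(\log K)^2/(2\Delta)$. Also $Jb\le Gm\sqrt{b\Delta/m}$. For large $n$ it follows that
$$\frac{b^2}m\le\frac{50\Delta}{\log^2n},\qquad r\le\sqrt m,\qquad b\le\frac{\sqrt n}8,\qquad Jb\le\frac n{100},\qquad J-2\ge c\sqrt{n\Delta L/k}.\tag{2}$$

### 4.1 The Thermometer

For $z\in\{0,1\}^{G\times m}$, let
$$f_0(z)=\sum_{g=1}^Ge^g\sum_{i=1}^mz_{gi},\qquad \mu_\beta(z)\propto e^{-\beta f_0(z)}.$$
The function $\bar f(s)=\mathbb E_{\mu_{e^s}}[f_0]$ is continuous and strictly decreasing. The *reading* $s(z)\in[-G,-1]$ is the solution of
$$\bar f(s)=\mathrm{clip}\big(f_0(z),\bar f(-1),\bar f(-G)\big).$$

**Lemma 1.** *Let $\beta\ge0$ and $\bar s=\mathrm{clip}(\log\beta,-G,-1)$. For every $u>0$,*
$$\mu_\beta\big(|s(z)-\bar s|\ge u\big)\le2e^{-cm\min\{1,u^2\}}.$$

The resolution of the thermometer is therefore $1/\sqrt m$. We count *ticks* of this size by
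$$t(z)=\mathrm{clip}\big(\lfloor\sqrt m\,(s(z)+G-1)\rfloor,\,0,\,Jr\big).$$
Note that $t(z)=0$ if $s(z)\le-G+1$, and $t(z)=Jr$ if $s(z)\ge-2$.

### 4.2 The Lock

The remaining $n'=n-Gm\ge n/2$ variables form $y$, which we identify with a subset of $\{1,\dots,n'\}$. Let $S_1,\dots,S_J$ be disjoint blocks of $b$ coordinates each, and write $S_{<j}$ and $S_{\le j}$ for their partial unions. For an integer $t\in[0,Jr]$, let $\nu_t$ be the product distribution in which each coordinate of $S_j$ equals one with probability $\sin^2\alpha_j(t)$, where
$$\alpha_j(t)=\tfrac\pi2\,\mathrm{clip}(t/r-j+1,\,0,\,1).$$
All other coordinates are zero. Each block thus takes $r$ ticks to switch on. For $t\ge1$ and $j=\lceil t/r\rceil$,
$$\nu_t(y)>0\quad\Longrightarrow\quad S_{<j}\subseteq y\subseteq S_{\le j}.\tag{3}$$

Call $(z,y)$ *admissible* if $\nu_{t(z)}(y)>0$. With $\Lambda=ne^G$, the objective is $f(z,y)=f_0(z)+f_1(z,y)$, where
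$$f_1(z,y)=\begin{cases}-e^{-s(z)}\log\nu_{t(z)}(y)&\text{if $(z,y)$ is admissible},\\ \Lambda|y|&\text{if it is inadmissible and }t(z)=0,\\ \Lambda n&\text{if it is inadmissible and }t(z)\ge1.\end{cases}$$
The factor $e^{-s(z)}$ nearly cancels $\beta$, so the conditional law of $y$ under $\mathbb P_\beta$ is close to $\nu_{t(z)}$. The reading fluctuates by $O(1)$ ticks, which moves $b$ angles by $O(1/r)$ each. This contributes $O(b/r^2)$ to the total correlation and explains the choice of $r$.

**Proposition 2.** *For every choice of blocks, $f\in\mathcal F_{\mathrm{KL}}(n,M,\Delta)$. Moreover, $f(0,S_{\le J})=0$, and every other point has value greater than $1$.*

A batch can guess about $k$ unknown coordinates, whereas each block has at least $4k$. This gives the following bound.

**Proposition 3.** *If the blocks are chosen uniformly at random, a batch algorithm with at most $J-2$ rounds outputs $(0,S_{\le J})$ with probability at most $n/K$.*

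Theorem 2 follows from these two propositions and (2).

## 5 The Extrapolated PDL Algorithm

If $\mathbb P_\beta=\pi_\theta$ exactly, then $\mathbb P_{\lambda\beta}=\pi_{\lambda\theta}$ for every $\lambda$. Our algorithm uses this identity as the predictor in a predictor–corrector scheme. It extrapolates as far as one batch can correct the accumulated error. Throughout this section, (1) holds and $f\in\mathcal F_{\mathrm H}(n,M,\Delta)$.

### 5.1 Geometry of the Product Family

Assign to a logit $\theta_i$ the angle $a(\theta_i)=\arctan e^{\theta_i/2}$, so that $\pi_\theta(x_i=1)=\sin^2a(\theta_i)$. Infinite logits have angle $0$ or $\pi/2$. Define
$$d(\theta,\theta')=\|a(\theta)-a(\theta')\|_2,\qquad \sigma(\theta)^2=\mathrm{Var}_{\pi_\theta}(\log\pi_\theta)=\sum_i\theta_i^2\sin^2a(\theta_i)\cos^2a(\theta_i).$$
Let $B=4\log n$ and $\Theta=[-B,B]^n$.

**Lemma 2.** *The following statements hold.*

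1. *$\mathrm{Hel}(\pi_\theta,\pi_{\theta'})\le d(\theta,\theta')$. If the left side is at most $1$, then $d(\theta,\theta')\le2\,\mathrm{Hel}(\pi_\theta,\pi_{\theta'})$.*
2. *For $\lambda\ge1$, $d(\lambda\theta,\lambda\theta')\le\lambda d(\theta,\theta')$ and $d(\theta,\lambda\theta)\le(\lambda-1)\sigma(\theta)/2$.*
3. *For $\theta,\theta'\in2\Theta$, $|\sigma(\theta)-\sigma(\theta')|\le3B\,d(\theta,\theta')$.*

Clipping to $\Theta$ moves a parameter by at most $n^{-3/2}\le\sqrt\Delta$ in the distance $d$. For each $\beta$ we may therefore fix $\theta_\beta\in\Theta$ with
$$\mathrm{Hel}(\mathbb P_\beta,\pi_{\theta_\beta})\le\delta:=2\sqrt\Delta.$$
We do not assume that $\theta_\beta$ is continuous in $\beta$.

**Lemma 3.** *Let $c_1=1/100$. There is an absolute constant $C_1\ge1$ such that, for all $\beta,\kappa>0$ with $\kappa(\sigma(\theta_\beta)+B)\le c_1$,*
$$d\big((1+\kappa)\theta_\beta,\ \theta_{(1+\kappa)\beta}\big)\le C_1\delta.$$

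Such a step can move the reference by a constant distance, yet the prediction is wrong by only $O(\sqrt\Delta)$.

### 5.2 Main Algorithm

We use the following result [5, Theorem 1.3]. Suppose that an adversary corrupts an $\varepsilon'$-fraction of $N\ge Cn^6\log(1/\eta)/\varepsilon'^3$ samples from a binary product distribution. A polynomial-time algorithm then returns a product distribution within total variation $O(\sqrt{\varepsilon'\log(1/\varepsilon')})$ of the true one, with probability at least $1-\eta$.

By coupling, independent samples from a distribution within total variation $4\varepsilon$ of a product $\pi$ form an $8\varepsilon$-corrupted sample of $\pi$, except with probability $e^{-\Omega(\varepsilon N)}$. Hence there are an absolute constant $\varepsilon\le1/100$ and a procedure RobustFit with the following guarantee for large $n$. From $n^7$ such samples, it returns a product distribution within total variation $1/8$ of $\pi$, with probability at least $1-n^{-2}$.

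Set
$$R=\sqrt{\varepsilon k/25},\qquad \ell=\frac{c_1R}{16C_1\delta},\qquad \sigma_0=\sqrt{n/L},\qquad v(\theta)=\sigma(\theta)+\sigma_0.$$
We take $C_0=1600/\varepsilon$, so that $R\ge8$. Condition (1) gives $\sigma_0\ge(\log K)/\sqrt\Delta$, and for small $\Delta_0$ this implies
$$4BR\le\sigma_0,\qquad \ell\le\sigma_0/2.\tag{4}$$

> **Algorithm 1: Extrapolated PDL**
>
> Initialize $\beta=1/(10M)$ and $\hat\theta=0$. While $\beta<n$, repeat:
>
> 1. **Predict.** Choose $\lambda>1$ with $\ell/2\le\int_1^\lambda v(s\hat\theta)\,ds/s\le\ell$. Set $\beta\leftarrow\lambda\beta$ and $q\leftarrow\pi_{\lambda\hat\theta}$.
> 2. **Sample.** Draw $n^7$ groups of $\lfloor K/n^7\rfloor$ independent points from $q$, and evaluate $f$ on all of them in one batch.
> 3. **Resample.** From each group, select one point with probability proportional to $e^{-\beta f(x)}/q(x)$.
> 4. **Correct.** Apply RobustFit to the selected points, and let $\hat\theta$ be the resulting logits clipped to $\Theta$.
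>
> Return the best point evaluated.

### 5.3 Convergence Analysis

The next two propositions show that the algorithm maintains $d(\hat\theta,\theta_\beta)\le1$.

**Proposition 4.** *Suppose that $\hat\theta\in\Theta$, $d(\hat\theta,\theta_\beta)\le1$ and $\int_1^\lambda v(s\hat\theta)\,ds/s\le\ell$ with $\lambda\ge1$. Then $\lambda\le2$, and $d(s\hat\theta,\theta_{s\beta})\le R$ for all $s\in[1,\lambda]$.*

**Proposition 5.** *Suppose that $q=\pi_{\tilde\theta}$, where $\tilde\theta\in2\Theta$ and $d(\tilde\theta,\theta_\beta)\le R$. Then the law of each point selected in Step 3 is within total variation $3\varepsilon$ of $\mathbb P_\beta$. With probability at least $1-n^{-2}$, Step 4 returns $\hat\theta$ with $d(\hat\theta,\theta_\beta)\le1$.*

Each round covers a length of order $\ell\asymp\sqrt{k/\Delta}$ along a path of total length $O(\sqrt{nL})$.

**Theorem 3.** *Under (1), for every $f\in\mathcal F_{\mathrm H}(n,M,\Delta)$, the following holds with probability at least $0.9$. Algorithm 1 stops within $C\sqrt{n\Delta L/k}$ rounds and returns $x$ with $f(x)\le\min f+1$.*

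Halting the algorithm after this many rounds gives the upper bound of Theorem 1.

## 6 Conclusion

We determined the number of batches needed to optimize a black-box objective whose Boltzmann references are all close to product distributions. In the range (1), it grows as the square root of the lifted optimum and decreases only as the square root of $\log K$. The constants are large and have not been optimized, so we make no claim about the practical performance of Algorithm 1.

Two questions remain open. First, our lower bound assumes a small reverse KL divergence or Hellinger distance. We have not shown that it persists under a small forward KL or $\chi^2$ divergence, although the upper bound does. Second, Algorithm 1 corrects its prediction by robust estimation. We do not know whether self-normalized gradient steps, combined with the same predictor, achieve the optimal number of rounds.

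## Appendix A: Mathematical Proofs

### Proof of Proposition 1

For the first setting, take $f(x)=M\,\mathbb I(x\ne x^\ast)$. For $\beta\ge1$, the mass outside $x^\ast$ is at most $\eta=2^ne^{-M}$, so $\mathrm{TC}(\mathbb P_\beta)\le nH_2(\eta)$.

For the second setting, write $x=(x_0,y)$ with $y\in\{0,1\}^{n-1}$. Give $x_0$ one logit, and give $y$ a separate product-logit distribution for each value of $x_0$. This family has $2n-1$ parameters and is log-concave in them. Let $f(0,y)=2$ and $f(1,y)=M\,\mathbb I(y\ne y^\ast)$. By the chain rule, the lifted optimum is
$$\mathbb P_\beta(x_0=1)\cdot\mathrm{TC}\big(\mathbb P_\beta(\cdot\mid x_0=1)\big).$$
For $\beta\ge1$ this is at most $nH_2(\eta)$. For $\beta\le1$, the conditional law is a mixture of the uniform distribution and a point mass of some weight $w$. By convexity, its divergence from the uniform distribution is at most $wn$. Finally, $\mathbb P_\beta(x_0=1)\,w\le\mathbb P_\beta(1,y^\ast)\le e^22^{1-n}$.

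In both settings, success requires identifying a uniformly random hidden point by equality tests. With $Q$ queries, this has probability at most $(Q+1)2^{1-n}$. ∎

### Proof of Lemma 1

It suffices to treat $u\le1$. Consider the event $s(z)\ge s':=\bar s+u$, which is empty unless $s'\le-1$. In that case, $\beta':=e^{s'}$ satisfies $\beta\le\beta'e^{-u}$, and $f_0(z)\le\bar f(s')$ on the event.

The function $\log(\mu_{\beta'}/\mu_\beta)$ is affine and decreasing in $f_0(z)$. On the event, it is therefore at least its mean under $\mu_{\beta'}$, which is $\mathrm{KL}(\mu_{\beta'}\|\mu_\beta)$. So the event has $\mu_\beta$-probability at most $\exp(-\mathrm{KL}(\mu_{\beta'}\|\mu_\beta))$.

For $g=\lceil-s'\rceil\in[1,G]$, we have $\beta'e^g\in[1,e]$. Each of the $m$ bits of group $g$ has mean $1/(1+\exp(\beta'e^g))$ under $\mu_{\beta'}$, and mean $1/(1+\exp(\beta e^g))$ under $\mu_\beta$. These means differ by at least $cu$. Pinsker's inequality and additivity give $\mathrm{KL}(\mu_{\beta'}\|\mu_\beta)\ge cmu^2$. The event $s(z)\le\bar s-u$ is handled symmetrically. ∎

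### Proof of Proposition 2

Every positive value of $\nu_t$ is at least $r^{-2b}$. Hence $0\le f_1\le\Lambda n$ and $f\le2n^2e^G\le M$. If $z\ne0$, then $f\ge e$. If $z=0$, then $t(z)=Jr$, and $\nu_{Jr}$ is the point mass at $S_{\le J}$. This proves the claims about the values of $f$.

It remains to bound $\mathrm{TC}(\mathbb P_\beta)$. The standard continuity bound for entropy shows that $\mathrm{TV}(P,Q)\le\eta\le1/2$ implies
$$|\mathrm{TC}(P)-\mathrm{TC}(Q)|\le2n\eta+(n+1)H_2(\eta).$$
Let $\zeta=e^{3b}(e^{-cm}+(2/e)^n)$, with $c$ from Lemma 1. Since $b\le\sqrt m$ and $m\ge\log^2n$, we have $\zeta=n^{-\omega(1)}$. Since $\Delta\ge1/n$, it suffices to find a distribution within total variation $O(\zeta)$ of $\mathbb P_\beta$ whose total correlation is at most $\Delta/2$.

The distribution $\mathbb P_\beta$ is proportional to the *weight* $\mu_\beta(z)e^{-\beta f_1(z,y)}$. For each $z$, at most $2^b$ values of $y$ are admissible. If $\beta\ge e^{-G}$, then $\beta\Lambda\ge n$, so the inadmissible points have total weight at most $(2/e)^n$.

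*Case 1: $\beta\le e^{-G}$.* Lemma 1 gives $\mu_\beta(t\ge1)\le2e^{-cm}$. If $t(z)=0$, then $f_1=\Lambda|y|$ for all $y$, so
$$\sum_ye^{-\beta f_1(z,y)}=W_0:=(1+e^{-\beta\Lambda})^{n'}\ge1.$$
If $t(z)\ge1$, this sum is at most $2^b+W_0\le2^{b+1}W_0$, because $\Lambda n\ge\Lambda|y|$. Hence $\mathbb P_\beta(t\ge1)=O(\zeta)$. It follows that $\mathbb P_\beta$ is within $O(\zeta)$ of the product distribution proportional to $\mu_\beta(z)e^{-\beta\Lambda|y|}$.

*Case 2: $\beta\ge e^{-1}$.* Lemma 1 gives $\mu_\beta(t<Jr)\le2e^{-cm}$. The admissible points with $t=Jr$ have $f_1=0$, and the other admissible points have total weight at most $2^{b+1}e^{-cm}$. Thus $\mathbb P_\beta$ is within $O(\zeta)$ of the product distribution $\mu_\beta\otimes\nu_{Jr}$.

*Case 3: $-G<\log\beta<-1$.* Put $u=s(z)-\log\beta$, $\gamma=e^{-u}$ and $\xi=\sqrt m\,|u|$. An admissible point has weight $\mu_\beta(z)\nu_{t(z)}(y)^\gamma$. Let $V(z)=\sum_y\nu_{t(z)}(y)^\gamma$. The Rényi entropies of $\nu_t$ lie in $[0,b\log2]$. For $|u|\le1$, this gives
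$$|\log V(z)|\le|\gamma-1|\,b\log2\le\rho\xi,\qquad \rho:=2b/\sqrt m\le1.$$
The admissible points with $|u|\le1$ have total weight at least $e^{-2b}/2$. All other points have total weight at most $2^{b+1}e^{-cm}+(2/e)^n$. Let $P'$ be $\mathbb P_\beta$ conditioned on the former set. Then $\mathrm{TV}(P',\mathbb P_\beta)=O(\zeta)$.

We first treat the marginal $P'_z$. It equals $\mu'V/\mathbb E_{\mu'}V$, where $\mu'=\mu_\beta(\cdot\mid|u|\le1)$. Lemma 1 gives $\mu'(\xi\ge w)\le4e^{-cw^2}$ for all $w\ge0$. Also $e^{-\xi}\le V\le e^\xi$ and $|V-1|\le\rho\xi e^\xi$. Bounding KL by $\chi^2$, we obtain
$$\mathbb E_{P'}(1+\xi)^7\le C,\qquad \mathrm{KL}(P'_z\|\mu_\beta)\le\frac{\mathrm{Var}_{\mu'}V}{(\mathbb E_{\mu'}V)^2}-\log\mu_\beta(|u|\le1)\le C\rho^2+O(\zeta).\tag{5}$$

We next treat $y$. Given $z$, its law under $P'$ is the product distribution obtained by multiplying the logits of $\nu_{t(z)}$ by $\gamma$. Let $\alpha'_j$ be the resulting angle of block $j$. The angle of a logit $\vartheta$ has derivative $\vartheta/(4\cosh(\vartheta/2))\in[-1,1]$ with respect to $\log|\vartheta|$. Hence, by (2),
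$$|\alpha'_j-\alpha_j(t(z))|\le|u|\le\xi/r.$$

Let $t^\ast$ be the tick corresponding to the reading $\log\beta$, and let $j^\ast=\lceil t^\ast/r\rceil$. Define
$$\eta_j=\frac1{2r(1+|j-j^\ast|)},\qquad \bar\alpha_j=\mathrm{clip}\big(\alpha_j(t^\ast),\ \eta_j,\ \tfrac\pi2-\eta_j\big).$$
Let $\bar\nu$ be the product distribution with angle $\bar\alpha_j$ on $S_j$ and with all other coordinates zero. It does not depend on $z$.

Put $e_j=|\alpha'_j-\bar\alpha_j|$. Taylor's theorem gives $|\sin^2\alpha'_j-\sin^2\bar\alpha_j|\le e_j\sin2\bar\alpha_j+e_j^2$, and we have $\sin2\bar\alpha_j\ge\eta_j$. Again bounding KL by $\chi^2$, one coordinate of $S_j$ contributes at most
$$\frac{4(e_j\sin2\bar\alpha_j+e_j^2)^2}{\sin^22\bar\alpha_j}\le8e_j^2+\frac{8e_j^4}{\eta_j^2}\tag{6}$$
to $\mathrm{KL}(P'(\cdot\mid z)\|\bar\nu)$.

Since $|t(z)-t^\ast|\le\xi+1$, every block has $e_j\le3(1+\xi)/r$. We distinguish two kinds of blocks.

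- At most $2\xi+3$ blocks have $|j-j^\ast|\le\xi+1$. For these, $1/\eta_j\le2r(\xi+2)$, so (6) is at most $C(1+\xi)^6/r^2$.
- Every other block has $\alpha'_j=\alpha_j(t^\ast)\in\{0,\pi/2\}$. For these, $e_j=\eta_j$, so (6) is at most $16\eta_j^2$.

Since $\sum_j\eta_j^2\le C/r^2$, summation gives
$$\mathrm{KL}(P'(\cdot\mid z)\|\bar\nu)\le Cb(1+\xi)^7/r^2.$$
The chain rule, (5) and (2) now yield
$$\mathrm{TC}(P')\le\mathrm{KL}(P'\|\mu_\beta\otimes\bar\nu)\le\frac{C\Delta}{\log^2n}+\frac{C\Delta}{C_{\mathrm{lock}}}+O(\zeta).$$
Here $C$ does not depend on $C_{\mathrm{lock}}$. The right side is at most $\Delta/2$ when $C_{\mathrm{lock}}$, and then $n$, are large. ∎

### Proof of Proposition 3

By averaging, we may assume that the algorithm is deterministic. Treat its output as a query in one additional round, so that there are at most $J-1$ rounds.

Let $f^{(i)}$ equal $f$ where $t(z)\le ir$, and equal $f_0(z)+\Lambda n$ elsewhere. This function depends only on $S_1,\dots,S_i$. Consider the idealized run in which round $i$ is answered by $f^{(i)}$. Its queries in round $i$ depend only on $S_1,\dots,S_{i-1}$.

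Call a query of round $i$ *early* if it is admissible and $t(z)>ir$. If the idealized run has no early query, it coincides with the true run. Its output is then not the minimizer, which is admissible and has $t=Jr$.

Condition on $S_1,\dots,S_{i-1}$, and fix a query $(z,y)$ of round $i$ with $j=\lceil t(z)/r\rceil>i$. Let $h=(j-i)b$, so that $b\le h\le n/100$. By (3), the query can be admissible only if $y\setminus S_{<i}$ has at most $h+b\le2h$ elements and contains $S_i\cup\dots\cup S_{j-1}$. This union is a uniformly random $h$-subset of at least $n/4$ coordinates. The probability is therefore at most
$$(8h/n)^h\le(8b/n)^b\le n^{-b/2}\le K^{-2}.$$
The first inequality holds because $(8h/n)^h$ decreases in $h$ for $h\le n/(8e)$. A union bound over at most $nK$ queries completes the proof. ∎

### Proof of Lemma 2

Write $w_i=a(\theta_i)-a(\theta'_i)\in[-\pi/2,\pi/2]$. Then $\mathrm{Hel}^2=2(1-\prod_i\cos w_i)$, and
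$$1-d^2/2\le\prod_i\cos w_i\le e^{-d^2/2}.$$
The first inequality gives $\mathrm{Hel}\le d$. If $\mathrm{Hel}\le1$, the second gives $e^{-d^2/2}\ge1-\mathrm{Hel}^2/2\ge e^{-\mathrm{Hel}^2}$. This proves part 1.

The derivative $a'(\vartheta)=\frac12\sin a\cos a=1/(4\cosh(\vartheta/2))$ decreases in $|\vartheta|$. Integrating $a'(\lambda\vartheta)\le a'(\vartheta)$ in each coordinate proves both inequalities of part 2.

For part 3, the derivative of $\vartheta\sin a\cos a$ with respect to $a$ is $2+\vartheta\cos2a$. On $2\Theta$, its absolute value is at most $3B$. The triangle inequality in $\ell_2$ gives the claim. ∎

### Proof of Lemma 3

We use the following consequence of Markov's inequality, valid for any distributions $P$ and $Q$:
$$P\big(Q/P\notin[\tfrac14,4]\big)\le4\,\mathrm{Hel}^2(P,Q).\tag{7}$$

Let $\lambda=1+\kappa\le2$, $P=\mathbb P_\beta$ and $Q=\mathbb P_{\lambda\beta}$. Then $Q=P^\lambda/Z$, where $Z=\sum_xP(x)^\lambda$. Write $\theta=\theta_\beta$, $\theta'=\theta_{\lambda\beta}$, $\mu=\pi_\theta$, $\nu=\pi_{\theta'}$ and $D=d(\lambda\theta,\theta')$. We may assume $\delta\le c_1$. In Steps 1–3 we also assume
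$$\mathrm{Hel}(P,Q)\le c_1,\tag{8}$$
and Step 4 shows that this always holds.

*Step 1: two affine functions with bounded moments.* By Lemma 2, $d(\theta,\theta')\le6c_1$ and $d(\theta,\lambda\theta)\le c_1/2$. For $t\in[0,1]$, let $\mu_t$ be the product distribution with angles $(1-t)a(\lambda\theta)+ta(\theta')$. These angles are within $6c_1$ of $a(\theta)$ and within $7c_1$ of $a(\theta')$. In particular, $\mathrm{TV}(\mu_t,P)\le7c_1$.

Define
$$U_1=\log(\mu^\kappa/Z),\qquad U_2=\log(\nu^\kappa/Z).$$
Both functions are affine in $x$, with coefficients of absolute value at most $\kappa B\le1$. Since $\sin a\cos a$ is $1$-Lipschitz, their standard deviations under $\mu_t$ are at most $\kappa(\sigma(\theta)+6c_1B)$ and $\kappa(\sigma(\theta')+7c_1B)$, respectively. By Lemma 2(3), both are at most $\kappa(\sigma(\theta)+B)\le1$.

By (7), the three ratios $\mu/P$, $\nu/P$ and $Q/P$ all lie in $[1/4,4]$ with $P$-probability at least $1-24c_1^2$. This event has $\mu_t$-probability greater than $1/2$. On it,
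$$|U_1|=|\kappa\log(\mu/P)+\log(Q/P)|\le3,$$
and likewise $|U_2|\le3$. Chebyshev's inequality then gives, for $U\in\{U_1,U_2\}$ and all $t$,
$$|\mathbb E_{\mu_t}U|\le5,\qquad \mathrm{Var}_{\mu_t}U\le1.\tag{9}$$

*Step 2: restriction to a set where $U_1$ and $U_2$ are bounded.* Let $\psi_t=\sqrt{\mu_t}$, viewed as a vector in $\ell_2(\mathcal X)$. Differentiation gives $\dot\psi_t=\psi_tY$, where
$$Y=\sum_iY_i,\qquad Y_i=\big(a(\theta'_i)-a(\lambda\theta_i)\big)\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad p_i=\mu_t(x_i=1).$$
Under $\mu_t$, each $Y_i$ is centered and $\mathbb EY^2=D^2$. Write $U-\mathbb EU=\sum_iX_i$, where $X_i$ is a centered function of $x_i$ with $|X_i|\le1$. Independence and the Cauchy–Schwarz inequality give
$$\mathbb E[(U-\mathbb EU)^2Y^2]\le\sum_i\mathbb E[X_i^2Y_i^2]+D^2\,\mathrm{Var}\,U+2\Big(\sum_i|\mathbb E[X_iY_i]|\Big)^2\le4D^2.$$
Together with (9), this yields $\|U\dot\psi_t\|^2=\mathbb E[U^2Y^2]\le58D^2$. Integrating over $t$ gives $\|U(\psi_1-\psi_0)\|\le8D$.

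Now let $w=\sqrt\nu-\sqrt{\mu^\lambda/Z}$. Since $\pi_{\lambda\theta}\propto\mu^\lambda$, we have $w=\psi_1-\omega\psi_0$ for some scalar $\omega>0$. Both $\psi_0$ and $\psi_1$ are unit vectors, so $|1-\omega|\le\|w\|$ and $\|\psi_1-\psi_0\|\le2\|w\|$. As $D\le1$, Lemma 2(1) gives $D\le4\|w\|$. Therefore
$$\|Uw\|\le8D+|1-\omega|\,\|U\psi_0\|\le(32+\sqrt{26})\|w\|\le40\|w\|.$$
Each of the sets $\{U_1>80\}$ and $\{U_2>80\}$ thus carries at most a quarter of $\|w\|^2$. With $\mathcal G=\{U_1\le80,\ U_2\le80\}$, we conclude that
$$D\le4\sqrt2\,\|w\,\mathbb I_{\mathcal G}\|.\tag{10}$$

*Step 3: a pointwise bound on $\mathcal G$.* Let $F(u)=u^\lambda/\sqrt Z$, so that $\sqrt Q=F(\sqrt P)$ and $w=\sqrt\nu-F(\sqrt\mu)$. Define $u_0$ by $u_0^\kappa/\sqrt Z=e^{40}$. The truncation $\bar F=\min\{F,F(u_0)\}$ is $2e^{40}$-Lipschitz. On $\mathcal G$ we have $\sqrt\mu\le u_0$ and $\sqrt\nu\le u_0\le F(u_0)$. Hence, on $\mathcal G$,
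$$|w|\le|\sqrt\nu-\bar F(\sqrt P)|+|\bar F(\sqrt P)-\bar F(\sqrt\mu)|\le|\sqrt\nu-\sqrt Q|+2e^{40}|\sqrt P-\sqrt\mu|.$$
By (10), $D\le C_1\delta$ with $C_1=12\sqrt2\,e^{40}$.

*Step 4: verification of (8).* If (8) fails, continuity gives $\kappa'\in(0,\kappa)$ with $\mathrm{Hel}(\mathbb P_\beta,\mathbb P_{(1+\kappa')\beta})=c_1$. Steps 1–3 apply to $\kappa'$. The triangle inequality then gives $c_1\le2\delta+c_1/2+C_1\delta$, which is false for small $\Delta_0$. ∎

### Proof of Proposition 4

Since $v\ge\sigma_0$, (4) gives $\log\lambda\le1/2$. Hence $\lambda\le2$, and $s\hat\theta\in2\Theta$ for $s\in[1,\lambda]$.

Define $s_0=1$ and $s_{i+1}=(1+\kappa_i)s_i$, where $\kappa_i=c_1/v(s_i\hat\theta)$. Suppose that $[s_i,s_{i+1}]\subseteq[1,\lambda]$. For $s$ in this interval, Lemma 2(2) gives $d(s\hat\theta,s_i\hat\theta)\le c_1$. Lemma 2(3) and (4) then give $v(s\hat\theta)\ge v(s_i\hat\theta)/2$. The interval therefore contributes at least $c_1/4$ to the integral, so there are at most $4\ell/c_1$ such intervals.

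Let $E(s)=d(s\hat\theta,\theta_{s\beta})/s$, so that $E(1)\le1$. Suppose inductively that $s_i\le\lambda$ and $d(s_i\hat\theta,\theta_{s_i\beta})\le R$. By Lemma 2(3) and (4),
$$\sigma(\theta_{s_i\beta})+B\le\sigma(s_i\hat\theta)+4BR\le v(s_i\hat\theta).$$
Thus Lemma 3 applies at $s_i\beta$ with any $\kappa\le\kappa_i$. Combined with Lemma 2(2), it gives $E(s)\le E(s_i)+C_1\delta$ for $s\in[s_i,s_{i+1}]$. Summing over this interval and the preceding ones, and using $C_1\delta\le1$, we obtain
$$E(s)\le1+(4\ell/c_1+1)C_1\delta\le2+R/4.$$
For such $s\le\lambda$, it follows that $d(s\hat\theta,\theta_{s\beta})\le4+R/2\le R$. This closes the induction. ∎

### Proof of Proposition 5

Write $P=\mathbb P_\beta$ and $\mu=\pi_{\theta_\beta}$. We use the elementary inequality (see [3])
$$w\log w-w+1\le\big(2+(\log w)_+\big)(\sqrt w-1)^2.$$
Every one-coordinate probability of $q$ is at least $e^{-2B-1}$. Applying the inequality to each coordinate gives
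$$\mathrm{KL}(\mu\|q)\le(3+2B)R^2\le4BR^2.$$
Since $\mathbb E_\mu(\log(q/\mu))_+\le1$, it follows that
$$\mathbb E_\mu(\log(\mu/q))_+\le17R^2\log n=\tfrac{17}{25}\,\varepsilon\log K.$$
Markov's inequality gives $\mu(\mu/q>K^{17/25})\le\varepsilon$. By (7), for small $\Delta_0$,
$$P\big(P/q>4K^{17/25}\big)\le4\delta^2+\delta+\varepsilon\le2\varepsilon.$$

Let $N=\lfloor K/n^7\rfloor$, which is at least $4K^{17/25}/\varepsilon$ for large $n$. Let $W=P/q$, and let $X_2,\dots,X_N$ be independent samples from $q$. By symmetry and Jensen's inequality, the point selected from a group equals $x$ with probability
$$Nq(x)\,\mathbb E\left[\frac{W(x)}{W(x)+\sum_{j=2}^NW(X_j)}\right]\ge\frac{NP(x)}{W(x)+N-1}.$$
This is at least $P(x)/(1+\varepsilon)$ whenever $W(x)\le4K^{17/25}$. The law of the selected point is therefore within total variation $3\varepsilon$ of $P$, and within $4\varepsilon$ of $\mu$.

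The selected points are independent. With probability at least $1-n^{-2}$, RobustFit returns a product distribution within total variation $1/8$ of $\mu$, and hence within Hellinger distance $1/2$. By Lemma 2(1), its parameter is within distance $1$ of $\theta_\beta$. Clipping to $\Theta$ cannot increase this distance, because $\theta_\beta\in\Theta$. ∎

### Proof of Theorem 3

Let $\Sigma(\beta)^2=\beta^2\,\mathrm{Var}_{\mathbb P_\beta}f$, the variance of $\log\mathbb P_\beta$ under $\mathbb P_\beta$. We first show that
$$\sigma(\theta_\beta)\le C(\Sigma(\beta)+B).\tag{11}$$
Let $\mu=\pi_{\theta_\beta}$. By Chebyshev's inequality and (7), $\log\mu$ lies in a fixed interval of length $4\Sigma(\beta)+3$ with $\mathbb P_\beta$-probability at least $3/4-4\delta^2$. The $\mu$-probability of this event is at least $1/2$. Under $\mu$, the function $\log\mu$ is a sum of independent terms, each with range at most $B$. If $\sigma(\theta_\beta)>0$, the Berry–Esseen theorem bounds the same probability by $C(\Sigma(\beta)+B)/\sigma(\theta_\beta)$. This proves (11).

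Next, $\frac{d}{d\beta}H(\mathbb P_\beta)=-\Sigma(\beta)^2/\beta$, so $\int_0^\infty\Sigma(\beta)^2\,d\beta/\beta\le n$. The interval $I=[1/(10M),2n]$ has logarithmic length at most $2L$. By the Cauchy–Schwarz inequality,
$$\int_I\big(\Sigma(\beta)+\sigma_0\big)\frac{d\beta}\beta\le\sqrt{2nL}+2L\sigma_0\le4\sqrt{nL}.\tag{12}$$

Initially, $\mathbb P_\beta$ is within Hellinger distance $0.06$ of the uniform distribution, so $d(0,\theta_\beta)\le1$. Consider a round that starts with $d(\hat\theta,\theta_\beta)\le1$. By Propositions 4 and 5, it ends with the same property at the new temperature, except with probability $n^{-2}$. Moreover, Proposition 4, Lemma 2(3), (4) and (11) give
$$v(s\hat\theta)\le C(\Sigma(s\beta)+\sigma_0)\qquad\text{for } s\in[1,\lambda].$$
The interval $[\beta,\lambda\beta]\subseteq I$ therefore contributes at least $c\ell$ to (12). Hence the number of such rounds is at most
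$$C\sqrt{nL}/\ell\le C\sqrt{n\Delta L/k},$$
which is at most $n$ under (1).

With probability at least $1-1/n$, no round fails and the algorithm stops within this number of rounds. The last round has $\beta\ge n$, so $\mathbb P_\beta(f>\min f+1)\le(2/e)^n$. By Proposition 5, the first point selected in that round is within $1$ of the optimum, except with probability $3\varepsilon+(2/e)^n$. The total failure probability is below $0.1$. ∎
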